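# Box Analysis of Two-Level Lattice Neural Networks Without Hyperplane Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Ferlez, Khedr and Shoukry on the complexity of verifying box-like output constraints for Two-Level Lattice (TLL) Neural Networks (NNs). Their proof counts and enumerates the regions of a hyperplane arrangement. We show that both steps can be removed. For a network with $n$ inputs, take each set of at most $n+1$ local linear functions, minimize their common value over the admissible inputs where they agree, and evaluate the network at the resulting point. If a lower bound fails anywhere, then it fails at one of these points. The proof uses only continuity along a segment and the rank of a linear system. It recovers the original bounds with no assumption of general position, and it also yields the exact output range.

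## 1 Introduction

Verifying a control system that contains a NN may take many calls to an input/output verifier, so it is useful to know which architectures make these calls cheap. Ferlez, Khedr and Shoukry [1] showed that the TLL architecture of [2] does so when the output property is a box.

Their main result concerns a TLL NN with $N$ local linear functions and $M$ selector sets per output, whose input ranges over a polytope in $\mathbb R^n$ given by $\mathsf N_X$ inequalities. For fixed $n$, an upper bound and a lower bound on one output can be verified in time

$$O\big(MN\cdot \mathtt{LP}(N+\mathsf N_X,n)\big)\quad\text{and}\quad O\big(MN^{n+3}\cdot \mathtt{LP}(N+\mathsf N_X,n)/n!\big), \tag{1}$$

respectively, where $\mathtt{LP}$ is the cost of a linear program (LP).

The lower bound is the difficult case. In [1], its failure is expanded into a union of exponentially many intersections of half-spaces. These intersections are matched with regions of a hyperplane arrangement. A counting theorem [5] then bounds the number of regions, and reverse search [6] lists them.

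In this paper, we replace that whole chain by one observation, Proposition 2. Consider a counterexample at which as many local linear functions as possible equal the output of the network. **Every admissible input at which those functions share a value below the bound is also a counterexample.** At most $n+1$ of the functions are needed to describe these inputs, so it suffices to try all sets of at most that size. The resulting proof of (1) cites no earlier result, and it uses linear programming only as the subroutine in which (1) is expressed.

**Related work:** Polynomial-time verification of TLL NNs in fixed dimension was established in [3], with a factor $N^{2n+3}$ where (1) has $N^{n+3}$. The subsequent paper [4] computes exact bounding boxes for one-step reachable sets with the larger exponent, and it uses [1] to approximate output boxes.

The region enumeration in [1] could be replaced by the faster method of [7], or by inserting the hyperplanes one at a time, as in [8] and in the work of Bodirsky, Mamino and Viola on piecewise linear optimization [9]. Regions are also enumerated in recent work on max–min functions [10]. Another standard method evaluates a network at the vertices of an arrangement; see, e.g., [11, Lemma 7]. Section 4.3.3 compares these routes with ours.

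Choosing a point with as many tight equations as possible is a classical device, familiar from the description of the minimal faces of a polyhedron due to Hoffman and Kruskal [12]; see also [13, Chapter 8]. We apply it to the active indices of a continuous selection of affine functions, a standard notion [14]. Describing a solution by a few constraints is likewise standard in fixed-dimensional linear programming [15]. The component-wise decomposition in Section 3 comes from [1], as does the idea of Section 4.1. Our contribution is the argument of Section 4.2.

## 2 Preliminaries

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$. A polyhedron is an intersection of finitely many closed half-spaces. It may be empty, unbounded or lower-dimensional. Arithmetic operations and comparisons have unit cost.

### 2.2 Two-Level Lattice Neural Networks

We need only the function that a TLL NN computes, and not its realization by ReLU layers.

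**Definition 1 (TLL NN [2, 3]).** A *scalar TLL NN of size* $(N,M)$ is specified by affine maps $\ell_1,\dots,\ell_N:\mathbb R^n\to\mathbb R$, called its *local linear functions*, and by non-empty *selector sets* $s_1,\dots,s_M\subseteq[N]$. It computes

$$f(x)=\max_{j\in[M]}\ \min_{i\in s_j}\ \ell_i(x). \tag{2}$$

A *multi-output TLL NN* is a tuple $(f_1,\dots,f_m)$ of scalar TLL NNs of the same size.

By (2), $f$ is continuous and can be evaluated in $O(N(n+M))$ operations. Moreover, the *active set*

$$A(x)=\{i\in[N]:\ell_i(x)=f(x)\}$$

is non-empty for every $x$.

### 2.3 Linear Programs

Let $\mathtt{LP}(r,n)$ be the cost of setting up and solving an LP with $n$ variables and at most $r$ inequality constraints. As usual, the solver reports infeasibility, returns an optimal point, or returns a feasible ray along which the objective is unbounded.

Given a polyhedron $Q$, an affine map $g$ and $c\in\mathbb R$, let $\mathtt{Find}(Q,g<c)$ return some $x\in Q$ with $g(x)<c$, or report that none exists. This takes one LP, namely minimizing $g$ on $Q$. If there is a minimizer, compare its value with $c$. If there is a ray, take a point far enough along it. We define $\mathtt{Find}(Q,g>c)$ symmetrically.

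## 3 Problem Formulation

We use the problems and the SAT/UNSAT convention of [1]. Throughout, $P_X\subseteq\mathbb R^n$ is a polyhedron given by $\mathsf N_X$ inequalities.

**Problem 1.** Given a multi-output TLL NN and a box $P_Y=\prod_{k=1}^m[a_k,b_k]$, whose endpoints may be infinite, decide whether $(f_1(x),\dots,f_m(x))\in P_Y$ for all $x\in P_X$. The instance is **SAT** if so, and **UNSAT** otherwise.

**Problem 1.1 (Scalar Upper Bound).** Given a scalar TLL NN $f$ and $b\in\mathbb R$, report **UNSAT** if $f(x)>b$ for some $x\in P_X$, and **SAT** otherwise.

**Problem 1.2 (Scalar Lower Bound).** Given a scalar TLL NN $f$ and $a\in\mathbb R$, report **UNSAT** if $f(x)<a$ for some $x\in P_X$, and **SAT** otherwise.

If some interval $[a_k,b_k]$ contains no real number, Problem 1 just asks whether $P_X$ is empty, which takes one LP. Otherwise, it is SAT exactly when Problem 1.1 is SAT for each pair $(f_k,b_k)$ with $b_k$ finite, and Problem 1.2 is SAT for each pair $(f_k,a_k)$ with $a_k$ finite. So at most $m$ instances of each scalar problem suffice.

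## 4 Box Analysis: Theory

We treat the two scalar problems in turn, and then count the operations used.

### 4.1 Verifying Problem 1.1

As observed in [1], $f$ exceeds $b$ exactly when one of the minima in (2) does. We also specify which function attains that minimum, so that only one strict inequality remains. For $j\in[M]$ and $i\in s_j$, let

$$Q_{j,i}=\{x\in P_X:\ \ell_i(x)\le\ell_k(x)\text{ for all }k\in s_j\}.$$

**Proposition 1.** *Problem 1.1 is UNSAT if and only if $\ell_i(x)>b$ for some $j\in[M]$, $i\in s_j$ and $x\in Q_{j,i}$.*

*Proof.* By (2), $f\ge\ell_i$ on $Q_{j,i}$, which gives the "if" direction. Conversely, let $x\in P_X$ satisfy $f(x)>b$. Choose $j$ attaining the maximum in (2), and $i\in s_j$ attaining the corresponding minimum. Then $x\in Q_{j,i}$ and $\ell_i(x)=f(x)>b$. ∎

> **Algorithm 1.** Call $\mathtt{Find}(Q_{j,i},\ell_i>b)$ for every $j\in[M]$ and $i\in s_j$. Return UNSAT if some call produces a point, and SAT otherwise.

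### 4.2 Verifying Problem 1.2

We must decide whether the set of counterexamples

$$V=\{x\in P_X:f(x)<a\}$$

is empty. For non-empty $B\subseteq[N]$, define the polyhedron

$$P_B=\{x\in P_X:\ \ell_i(x)=\ell_k(x)\text{ for all }i,k\in B\}.$$

The functions indexed by $B$ restrict to the same affine function on $P_B$, which we call $\ell_B$. Let

$$C_B=\{x\in P_B:\ell_B(x)<a\}.$$

This set is convex, and one LP finds a point in it if there is one. The next proposition shows that it does not matter which point is found.

**Proposition 2.** *If $V\neq\emptyset$, then $\emptyset\neq C_B\subseteq V$ for some $B\subseteq[N]$ with $1\le|B|\le n+1$.*

*Proof.* Choose $x\in V$ whose active set $A=A(x)$ is as large as possible. Then $x\in C_A$.

We claim that $C_A\subseteq V$. Let $y\in C_A$, so that the segment from $x$ to $y$ lies in $C_A$. The points of this segment at which $f=\ell_A$ form a closed set containing $x$. Let $z$ be the one nearest to $y$. Since $f(z)=\ell_A(z)<a$, we have $z\in V$ and $A(z)\supseteq A$. The choice of $x$ therefore gives $A(z)=A$.

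By continuity, the indices outside $A$ remain inactive near $z$. Some index is active at every point, so $f=\ell_A$ at all points of the segment sufficiently near $z$. By the choice of $z$, this forces $z=y$. Hence $y\in V$, which proves the claim.

Now fix $i_0\in A$. The linear system $\ell_i=\ell_{i_0}$ $(i\in A)$ has $n$ unknowns, and it is consistent because $x$ solves it. It is therefore equivalent to a subsystem of at most $n$ equations. Let $B$ consist of $i_0$ and the indices of those equations. Then $|B|\le n+1$ and $C_B=C_A$. ∎

> **Algorithm 2.** Call $\mathtt{Find}(P_B,\ell_B<a)$ for every $B\subseteq[N]$ with $1\le|B|\le n+1$. Return UNSAT if some call produces a point $x_B$ with $f(x_B)<a$, and SAT otherwise.

Algorithm 2 is correct. If it returns UNSAT, it has exhibited a point of $V$. Conversely, if $V\ne\emptyset$, then the call for the set $B$ of Proposition 2 produces a point of $C_B\subseteq V$, and the algorithm returns UNSAT.

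**Remark 1 (Exact range).** Suppose that $P_X$ is non-empty and bounded. For each non-empty $P_B$ with $1\le|B|\le n+1$, let $x_B$ be any minimizer of $\ell_B$ on $P_B$. These points do not depend on $a$, and

$$\min_{x\in P_X}f(x)=\min_B f(x_B).$$

To see this, take $a$ to be the right-hand side. If $V$ were non-empty, the set $C_B$ of Proposition 2 would contain the minimizer $x_B$. Then $f(x_B)<a$, a contradiction. Similarly, Proposition 1 shows that $\max_{P_X}f$ is the largest of the values $\max_{Q_{j,i}}\ell_i$ over the non-empty $Q_{j,i}$. Thus the LPs of the two algorithms determine the smallest box containing the outputs of the network.

**Remark 2.** The number $n+1$ in Proposition 2 cannot be lowered. Take $f(x)=\max\{x_1,\dots,x_n,-\sum_i x_i\}$, $P_X=[-1,1]^n$ and $a=1/n$, so that $0\in V$. The $n+1$ linear forms sum to zero, and at each boundary point of $P_X$ one of them equals $\pm1$. Hence $f\ge1/n$ on the boundary. If $|B|\le n$, the forms indexed by $B$ are linearly independent, so they all equal $-1$ at some point. A positive multiple of that point lies on the boundary, and so in $C_B\setminus V$.

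### 4.3 On the Complexity of Box Analysis

**Theorem 1.** *Fix $n$, and let $K=\binom{N+n}{n+1}$. Problem 1.1 can be decided in time*

$$O\big(MN\cdot\mathtt{LP}(N+\mathsf N_X,n)\big), \tag{3}$$

*and Problem 1.2 can be decided in time*

$$O\Big(K\cdot\big(\mathtt{LP}(\min\{N,n+1\}+\mathsf N_X,\,n)+MN\big)\Big). \tag{4}$$

*In particular, both bounds in (1) hold. Problem 1 can be decided in $m$ times the sum of (3) and (4).*

Both algorithms were shown to be correct above, and the last assertion follows from Section 3. The next two subsections complete the proof.

#### 4.3.1 Complexity of Problem 1.1

Algorithm 1 solves at most $MN$ LPs, each with $n$ variables and at most $N+\mathsf N_X$ constraints. This gives (3), which is the first bound in (1).

#### 4.3.2 Complexity of Problem 1.2

Each set $B$ in Algorithm 2 is the support of a multiset of $n+1$ elements of $[N]$, so there are at most $K$ such sets. For $B=\{i_1,\dots,i_r\}$, the equations defining $P_B$ can be written as the $r$ inequalities

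$$\ell_{i_1}\le\ell_{i_2}\le\dots\le\ell_{i_r}\le\ell_{i_1},$$

where $r\le\min\{N,n+1\}$. Each set therefore costs one LP with at most $r+\mathsf N_X$ constraints, and at most one evaluation of $f$. This gives (4).

Finally, $K\le N^{n+1}$, and $K\sim N^{n+1}/(n+1)!$ as $N\to\infty$. So for fixed $n$, the bound (4) is

$$O\big(MN^{n+2}\cdot\mathtt{LP}(N+\mathsf N_X,n)/(n+1)!\big),$$

which is within the second bound in (1). ∎

#### 4.3.3 Comparison with Earlier Proofs

The shortest route to (1) that we know from earlier work replaces reverse search in [1] by inserting the hyperplanes $\ell_i=a$ one at a time [8, 9]. That route still has to generate the feasible sign patterns and test systems of many strict inequalities against $P_X$. It also needs a separate theorem, usually proved by induction on both $N$ and $n$, to show that only polynomially many patterns survive. Here the candidates are subsets of $[N]$ known in advance, so their number is immediate and no search procedure has to be justified. Each test involves a single strict inequality.

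Vertex enumeration also avoids counting regions. However, it relies on the existence of vertices, and it includes the facets of $P_X$ in the arrangement. Applied to the graphs of the $\ell_i$ in $\mathbb R^{n+1}$, it examines $\binom{N+\mathsf N_X}{n+1}$ candidates, which does not give (1) when $\mathsf N_X$ is large. Proposition 2 uses only the convexity of $P_X$, so $\mathsf N_X$ affects the size of the LPs but not their number.

Our comparison concerns proofs and worst-case bounds. The algorithm of [1] uses $O(N)$ LPs for each of $O(N^n)$ regions, so Algorithm 2 has the same worst-case order of LP calls, with smaller LPs. Region enumeration may still be faster when few regions meet $P_X$, and we make no experimental claim.

## References

[1] J. Ferlez, H. Khedr and Y. Shoukry. Fast BATLLNN: Fast Box Analysis of Two-Level Lattice Neural Networks. arXiv:2111.09293, 2021.

[2] J. Ferlez and Y. Shoukry. AReN: Assured ReLU NN Architecture for Model Predictive Control of LTI Systems. *Proc. HSCC*, 2020.

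[3] J. Ferlez and Y. Shoukry. Bounding the Complexity of Formally Verifying Neural Networks: A Geometric Approach. arXiv:2012.11761, 2020.

[4] J. Ferlez and Y. Shoukry. Polynomial-Time Reachability for LTI Systems with Two-Level Lattice Neural Network Controllers. arXiv:2209.09400, 2022.

[5] R. P. Stanley. An Introduction to Hyperplane Arrangements. In *Geometric Combinatorics*, AMS, 2007.

[6] D. Avis and K. Fukuda. Reverse Search for Enumeration. *Discrete Applied Mathematics* 65:21–46, 1996.

[7] N. Sleumer. Output-Sensitive Cell Enumeration in Hyperplane Arrangements. *Proc. SWAT*, 300–309, 1998.

[8] M. Rada and M. Černý. A New Algorithm for Enumeration of Cells of Hyperplane Arrangements and a Comparison with Avis and Fukuda's Reverse Search. *SIAM Journal on Discrete Mathematics* 32, 2018.

[9] M. Bodirsky, M. Mamino and C. Viola. Piecewise Linear Valued Constraint Satisfaction Problems with Fixed Number of Variables. arXiv:2003.00963, 2020.

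[10] Y. Ye. Parameterized Complexity of Stationarity Testing for Piecewise-Affine Functions and Shallow CNN Losses. arXiv:2605.10219, 2026.

[11] M. Soltanalian. Random Parameter Noise Does Not Make Exact ReLU Verification Easy. arXiv:2607.14375, 2026.

[12] A. J. Hoffman and J. B. Kruskal. Integral Boundary Points of Convex Polyhedra. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[13] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

[15] K. L. Clarkson. Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM* 42, 1995.
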